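# A SHORT PROOF AND A CORRECTION OF THE LIMIT THEOREM FOR CHENG'S BANDWIDTH SELECTOR

Claude

*Autonomous unpublished manuscript*

> Cheng (1997a) stated a normal limit theorem for a plug-in bandwidth for local linear density estimation. We derive the limit law from one moment bound and a Poisson approximation. The assumptions are a density $f$ with a Lipschitz sixth derivative on an interval, $\int f''f^{(4)}\neq0$, a smooth symmetric kernel of compact support, and sufficiently fine bins. The theorem is false as printed: its variance lacks a boundary term and has two incorrect exponents. If $ff''\ne0$ at an endpoint, the exact relative rate is $n^{-2/7}$, even where $n^{-5/14}$ was claimed. Otherwise the stated rates hold. The corrected limit is proved in both cases.

*AMS subject classification.* 62G07.

*Key words and phrases.* Boundary effects, data binning, plug-in bandwidth, Poissonization.

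## 1. Introduction

Local linear fitting gives density estimators that need no special treatment at the ends of the support [see Lejeune and Sarda (1992) and Jones (1993)]. Their asymptotically optimal bandwidth $h_*$ depends on the density $f$ through $\theta_{2,2}$, where $\theta_{\gamma,\nu}=\int f^{(\gamma)}f^{(\nu)}$. Cheng (1997a) adapted the rule of Sheather and Jones (1991) to this setting, using the estimators of $\theta_{\gamma,\nu}$ from Cheng (1997b). Theorem 2 of Cheng (1997a) asserts that the relative error of the selected bandwidth is asymptotically normal, with rate $n^{-5/14}$ if $\theta_{2,4}<0$ and $n^{-2/7}$ if $\theta_{2,4}>0$. The only proof known to us is the original one, which rests on three lemmas from Cheng (1994) and a theorem from Cheng (1997b). Our aim is a short proof that uses none of these.

We cannot prove the printed statement in full, because part of it is false. The half-normal density has $\theta_{2,4}<0$, yet its exact rate is $n^{-2/7}$. We prove a corrected theorem under the same smoothness assumption on $f$. The requirements on the kernel, bins, pilot bandwidths and choice of root are made explicit in Section 3. Under them, the printed mean is correct, and the printed rate is correct unless $\theta_{2,4}<0$ and $ff''\neq0$ at an endpoint. The variance needs a boundary term and a change of two exponents.

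The proof has two ideas. First, the derivative of a local polynomial weight with respect to its bandwidth is a weight of the same type. One first-moment bound therefore controls both pilot estimators and the effect of every random bandwidth, and no expansion of the derivative statistics is needed. Second, the triangle inequality lets us replace the sample size by a Poisson variable. The boundary and interior fluctuations then become independent, and the latter is a sum of 1-dependent terms.

Poissonization of quadratic functionals of density estimators goes back to Rosenblatt (1975). Differentiation in the pilot bandwidth is used by Cheng (1997a), following Park and Marron (1990). For ordinary kernel estimators with random pilots, see also Tenreiro (2003). The equivalent kernels are standard [see Ruppert and Wand (1994)], and the cancellation of biases is due to Jones and Sheather (1991). We quote only two general results: the Gagliardo–Nirenberg inequality and a normal approximation for 1-dependent sums.

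Section 2 defines the estimators. Section 3 states the theorem and compares it with the printed version. Examples are in Section 4, and proofs are in Section 5.

## 2. Local polynomial estimators

Let $X_1,X_2,\dots$ be i.i.d. with density $f$, of which the first $n$ are observed. The density vanishes outside a closed interval $I$, which may be bounded, a half-line or the line. Let $\partial I$ be the set of finite endpoints. Derivatives there are one-sided.

Tile $I$ by bins of width $b$, with centers $x_k$ and counts $c_k$, and put $Y_k=c_k/(nb)$. On an unbounded side, any grid extending more than twice the bandwidth beyond the data gives the same estimators as the infinite grid.

Write $\mu_l(\psi)=\int t^l\psi(t)\,dt$ and $R(\psi)=\int\psi^2$. Put $\pi(t)=(1,t,\dots,t^d)^T$ and $t_{ik}=(x_k-x_i)/a$. The local fit of degree $d$, with kernel $K$ and bandwidth $a$, estimates $f^{(r)}(x_i)$ by $\widehat f^{(r)}_a(x_i)=b\sum_kw_{ik}Y_k$, where
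$$
w_{ik}=\frac{r!}{a^{r+1}}\,e_{r+1}^TS_i^{-1}\pi(t_{ik})K(t_{ik}),\qquad
S_i=\frac ba\sum_k(\pi\pi^TK)(t_{ik}), \tag{1}
$$
and $e_j$ is the $j$th unit vector. For $r=2,4$, take $d=r+1$ and set
$$
\widehat\theta_{2,r}(a)=b\sum_i\widehat f^{(2)}_a(x_i)\widehat f^{(r)}_a(x_i).
$$

Let $K$ be a symmetric density on $[-1,1]$. For $d=3$, the equivalent kernel at distance $ca$ from a left endpoint is
$$
K^*_{2,c}(t)=e_3^T\Big(\int_{-c}^\infty\pi\pi^TK\Big)^{-1}\pi(t)K(t),\qquad t\ge-c .
$$
Its moments of orders $0,1,2,3$ are $0,0,1,0$. For $c\ge1$ it equals
$$
K_2^*(t)=\frac{t^2-\mu_2(K)}{\mu_4(K)-\mu_2(K)^2}\,K(t),
$$
and $\mu_4(K_2^*)>0$. The boundary effect is described by
$$
\phi(t)=\int_0^\infty K^*_{2,c}(t-c)\,dc=\int_0^1K^*_{2,c}(t-c)\,dc+\int_{-\infty}^{t-1}K_2^*,\qquad t\ge0 . \tag{2}
$$
Both terms on the right vanish for $t\ge2$. Multiplied by $t$, the first integrates to zero, and the second integrates by parts to $-\frac12\int(u+1)^2K_2^*(u)\,du=-\frac12$. Hence $\phi\not\equiv0$.

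## 3. The bandwidth selector

Let $\chi=-1$ if $\theta_{2,4}<0$ and $\chi=5/2$ if $\theta_{2,4}>0$. Define
$$
h_*=\Big\{\frac{R(K)}{n\mu_2(K)^2\theta_{2,2}}\Big\}^{1/5},\qquad
a_*=An^{-1/7},\qquad
A=\Big\{\frac{24\chi R(K_2^*)}{\theta_{2,4}\,\mu_4(K_2^*)}\Big\}^{1/7}. \tag{3}
$$
Then $a_*=C(K)D(f)h_*^{5/7}$, where
$$
C(K)^7=\frac{24R(K_2^*)\mu_2(K)^2}{R(K)\mu_4(K_2^*)},\qquad D(f)^7=\frac{\chi\theta_{2,2}}{\theta_{2,4}}.
$$
Obtain $\widehat D$ from $D(f)$ by substituting $\widehat\theta_{2,2}(\kappa_1)$ and $\widehat\theta_{2,4}(\kappa_2)$, also in the definition of $\chi$. The pilot bandwidths $\kappa_1,\kappa_2$ may be random. Cheng's bandwidth $\widehat h_2$ solves
$$
n\mu_2(K)^2h^5\,\widehat\theta_{2,2}\big(\widehat a(h)\big)=R(K),\qquad \widehat a(h)=C(K)\widehat Dh^{5/7}. \tag{4}
$$
For positive quantities, $U_n\asymp_pu_n$ means that $U_n/u_n$ and $u_n/U_n$ are $O_p(1)$.

**Condition 1.**

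(i) $f^{(6)}$ is Lipschitz on $I$, and $\theta_{2,4}\neq0$.

(ii) $K$ is a symmetric density supported on $[-1,1]$, has two bounded derivatives there, and vanishes at $\pm1$.

(iii) $b=o(n^{-1/7})$, $\kappa_1\asymp_pn^{-1/7}$ and $\kappa_2\asymp_pn^{-1/9}$.

Parts (i) and (ii) are Condition 1 of Cheng (1997a), with two points made explicit: (3) needs $\theta_{2,4}\ne0$, and the derivatives of $K$ are bounded, as in Theorem 1 of that article. Part (iii) is used in its Lemma 3 and in its proof of Theorem 2.

Put
$$
\beta_0=\sum_{x\in\partial I}f(x)f''(x)^2,\qquad \beta_1=\sum_{x\in\partial I}|f'(x)|f''(x)^2,\qquad
\mu_{PI}=-\frac{7A^2\mu_4(K_2^*)\theta_{2,4}}{150\,\theta_{2,2}}\,\mathbf 1_{\{\theta_{2,4}>0\}},
$$
$$
v_0=\frac{16\beta_0R(\phi)}{25\theta_{2,2}^2A^3},\qquad
v_1=\frac{16\beta_1\mu_1(\phi^2)}{25\theta_{2,2}^2A^2},\qquad
v_2=\frac{32R(f)R(K_2^**K_2^*)}{25\theta_{2,2}^2A^9}.
$$

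**Theorem 1.** *Under Condition 1, equation (4) has a root in $[h_*/2,2h_*]$ with probability tending to one. Let $\widehat h_2\asymp_pn^{-1/5}$ be any choice of root.*

(a) *We have*
$$
n^{2/7}\big(\widehat h_2/h_*-1\big)\to_DN(\mu_{PI},v_0),
$$
*and $v_0>0$ exactly when $\beta_0>0$.*

(b) *If $\beta_0=0$ and $b=o(n^{-5/28})$, then*
$$
n^{5/14}\big(\widehat h_2/h_*-1-\mu_{PI}n^{-2/7}\big)\to_DN(0,v_1+v_2).
$$

The original proof also takes $\widehat h_2$ to be of order $n^{-1/5}$. By the existence statement, the root nearest to $n^{-1/5}$ on the logarithmic scale qualifies. Both restrictions on $b$ follow from $b/h_*\to0$, the assumption under which Cheng (1997a) analyzes the density estimator itself.

**Remark 1.** Write $\sigma_K^2=\mu_2(K)$. Substituting $A=C(K)D(f)\{R(K)/(\sigma_K^4\theta_{2,2})\}^{1/7}$ turns $\mu_{PI}$ into the mean printed in Cheng (1997a). It also gives
$$
v_2=\tfrac{32}{25}\,\sigma_K^{36/7}R(K)^{-9/7}\theta_{2,2}^{-5/7}R(f)R(K_2^**K_2^*)C(K)^{-9}D(f)^{-9}.
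$$
The printed variance, at rate $n^{-\alpha}$, is $n^{2\alpha-5/7}$ times this expression with $118/35$ and $-38/35$ in place of $36/7$ and $-9/7$. The printed exponents cannot be right, since rescaling $K$ would then change the variance while leaving $\widehat h_2/h_*$ unchanged. Once they are repaired, the printed theorem is the case $\beta_0=\beta_1=0$ of Theorem 1.

**Remark 2.** The terms $v_0$ and $v_1$ come from the part of $\widehat\theta_{2,2}$ that is linear in the noise, which is absent from Lemma 3 of Cheng (1997a). Informally, integration by parts leaves $f''$ times an estimate of $f'$ at each endpoint. Where $f>0$, that estimate has variance of order $(na_*^3)^{-1}\asymp n^{-4/7}$.

**Remark 3.** The proof uses $\widehat D$ only through $\widehat D/D(f)=1+O_p(n^{-1/9})$. It therefore also covers Cheng's reference rule $\widehat h_1$, provided the reference scale family contains $f$ and the scale is estimated at rate $n^{-1/2}$.

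## 4. Examples

Let the kernel and pilots satisfy Condition 1, and let $b=o(n^{-1/5})$.

*No boundary.* If $I$ is the line, then $\theta_{2,4}=-\theta_{3,3}<0$ and $\beta_0=\beta_1=0$. Thus $n^{5/14}(\widehat h_2/h_*-1)\to_DN(0,v_2)$.

*Half-normal density.* Let $f(x)=(2/\pi)^{1/2}e^{-x^2/2}$ on $[0,\infty)$. Since $f'''(0)=0$, again $\theta_{2,4}=-\theta_{3,3}<0$. But $\beta_0=(2/\pi)^{3/2}>0$, so part (a) gives $n^{5/14}|\widehat h_2/h_*-1|\to\infty$ in probability. This contradicts the printed rate.

*Exponential density.* For $f(x)=e^{-x}$ on $[0,\infty)$, we have $\theta_{2,4}=1/2$ and $\beta_0=1$. The printed rate and mean are correct. The printed variance tends to zero, whereas $v_0>0$.

## 5. Proofs

We use the following two results.

**(GN)** [Nirenberg (1959), Lecture II.] If $g\in L^1(\mathbb R)$ has a Lipschitz sixth derivative, then $g^{(j)}\in L^q$ for $0\le j\le6$ and $q_j\le q\le\infty$, where $q_j=7/(7-j)$.

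**(N)** [Shergin (1979); Chen and Shao (2004), Theorem 2.6.] Let $Q_s$ be centered and 1-dependent, with $\operatorname{Var}\sum Q_s=\sigma^2>0$. The Kolmogorov distance between $\sum Q_s/\sigma$ and $N(0,1)$ is at most an absolute constant times $\sigma^{-3}\sum E|Q_s|^3$. By truncation, this also holds for series converging in $L^2$.

Result (GN) applies to $f$ on $I$: continue $f$ past each endpoint by its sixth-degree Taylor polynomial times a smooth cutoff. We will need $q_2=7/5$, $q_3=7/4$, $q_4=7/3$ and $q_5=7/2$.

**Notation.** Below, $a$ is of order $n^{-1/7}$ or $n^{-1/9}$, so $b/a\to0$. Bounds written with $\lesssim$, $O$ or $o$ hold for large $n$, uniformly in the indices and in $a$ between fixed multiples of its order.

Let $p_k$ be the probability of bin $k$, and let $\rho_k$ be the distance from $x_k$ to $\partial I$ (infinite if $\partial I$ is empty). Since $f$ is bounded, the bins with $\rho_k\le4a$ have total probability $O(a)$. For vectors on the grid, put
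$$
\langle u,v\rangle=b\sum_i u_iv_i,\qquad \|u\|_q^q=b\sum_i|u_i|^q,\qquad\|u\|=\|u\|_2 .
$$
An array $W=(w_{ik})$ acts by $(Wu)_i=b\sum_kw_{ik}u_k$.

Let $\bar f(x)$ be the average of $f$ over $[x-b/2,x+b/2]$. Then $F_j=(\bar f^{(j)}(x_i))_i$ is the vector of bin averages of $f^{(j)}$, and $Z=Y-F_0$ is centered. By Jensen's inequality and (GN), $\|F_j\|_q$ and $\|\bar f^{(j)}\|_{L^q}$ are bounded for $q\ge q_j$.

Viewing $F_j$ as a step function, we have
$$
\theta_{2,r}-\langle F_2,F_r\rangle=\int(f''-F_2)(f^{(r)}-F_r),\qquad \|f''-F_2\|_{L^q}\le b\|f'''\|_{L^q}.
$$
Hölder's inequality, with $q=2$ and with $q=7/4$, gives
$$
\|F_2\|^2=\theta_{2,2}+O(b^2),\qquad\langle F_2,F_4\rangle=\theta_{2,4}+O(b). \tag{5}
$$

**Filters.** Call $W$ a *filter* of order $r\in\{2,4\}$ and gain $\epsilon_W\in\{0,1\}$ if:

- (F1) $|w_{ik}|\lesssim a^{-r-1}$, and $w_{ik}=0$ when $|x_k-x_i|>a$;
- (F2) $b\sum_kw_{ik}P(x_k)=\epsilon_WP^{(r)}(x_i)$ for all polynomials $P$ of degree at most $r+1$;
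- (F3) for $\rho_i>a$, the entry $w_{ik}$ depends only on $k-i$.

The weights (1), with $d\ge r+1$, form a filter of gain 1. Indeed, $S_i$ is within $O(b/a)$ of the integral of $\pi\pi^TK$ over an interval containing $[0,1]$ or $[-1,0]$. So $S_i^{-1}$ is bounded, which gives (F1). Properties (F2) and (F3) are immediate from (1).

Since $K$ is Lipschitz, these weights are locally Lipschitz in $a$, and $a\,\partial S_i/\partial a$ is bounded. They are differentiable unless $a/b$ is an integer. Differentiating (1) and (F2) shows that *$\dot W=a\,\partial W/\partial a$ is a filter of the same order and gain 0.*

We record three estimates for a filter $W$ of order $r$.

First, subtract from $\bar f$ its Taylor polynomial of degree $s-1$ at $x_i$. By (F1), the remainder contributes $O\big(a^{s-r-1}\int_{|y-x_i|\le a}|\bar f^{(s)}|\big)$ to $(WF_0)_i$. Hence (F2) and Jensen's inequality give
$$
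\|WF_0\|_q\lesssim1\quad(q\ge q_r),\qquad
\|WF_0-\epsilon_WF_r\|_q\lesssim a^{s-r}\quad(s=r+1,r+2;\ q\ge q_s). \tag{6}
$$

Second, $WY$ is an average of $n$ i.i.d. vectors, so for bounded $u$,
$$
E\|WZ\|^2\le\frac1n\sum_kp_k\,b\sum_iw_{ik}^2\lesssim\frac1{na^{2r+1}},\qquad
E\langle u,WZ\rangle^2\le\frac1n\sum_kp_k(W^Tu)_k^2 . \tag{7}
$$

Third, if $V$ is a filter of order 2, then
$$
|(W^TVF_0)_k|\lesssim a^{-r}\ \text{ for all }k,\qquad |(W^TVF_0)_k|\lesssim a^{2-r}\ \text{ if }\rho_k>2a. \tag{8}
$$
The first bound follows from (F1). For the second, (6) with $q=\infty$ and the boundedness of $f^{(4)}$ show that $VF_0$ is within $O(a^2)$ of a linear function on $|x_i-x_k|\le a$. By (F3), column $k$ of $W$ is a reflected row, and so by (F2) it annihilates linear functions.

**Lemma 1.** *If $V,W$ are filters of orders $2,r$ and $a\asymp n^{-1/(r+5)}$, then*
$$
E\big|\langle VY,WY\rangle-\epsilon_V\epsilon_W\theta_{2,r}\big|\lesssim a^{3-r/2}.
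$$

*Proof.* Substitute $Y=F_0+Z$ and expand. The deterministic term satisfies
$$
\langle VF_0,WF_0\rangle-\epsilon_V\epsilon_W\langle F_2,F_r\rangle
=\langle VF_0-\epsilon_VF_2,WF_0\rangle+\epsilon_V\langle F_2,WF_0-\epsilon_WF_r\rangle .
$$
Apply (6) and Hölder's inequality to the two products. For $r=2$, the exponents $(7/3,7/4)$ and $(7/4,7/3)$ give $O(a^2)$. For $r=4$, the exponents $(7/4,7/3)$ and $(7/5,7/2)$ give $O(a)$. By (5), we may replace $\langle F_2,F_r\rangle$ by $\theta_{2,r}$.

By (7) and (8),
$$
E\langle VF_0,WZ\rangle^2\lesssim n^{-1}(a^{4-2r}+a\cdot a^{-2r})\lesssim a^{6-r}.
$$
The same bound holds for $\langle VZ,WF_0\rangle$ when $r=2$. When $r=4$, we have $|(V^TWF_0)_k|\lesssim a^{-2}$, so this term has second moment $O(n^{-1}a^{-4})=O(a^5)$. Finally, (7) and the Cauchy–Schwarz inequality give $E|\langle VZ,WZ\rangle|\lesssim n^{-1}a^{-r-3}\asymp a^2$. ∎

**Lemma 2.** *Let $\tilde a$ be a random bandwidth.*

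(i) *If $\tilde a\asymp_pn^{-1/7}$, then $\widehat\theta_{2,2}(\tilde a)=\theta_{2,2}+O_p(n^{-2/7})$.*

(ii) *If $\tilde a\asymp_pn^{-1/9}$, then $\widehat\theta_{2,4}(\tilde a)=\theta_{2,4}+O_p(n^{-1/9})$.*

(iii) *If $\tilde a/a_*=1+O_p(n^{-1/9})$, then $\widehat\theta_{2,2}(\tilde a)=\widehat\theta_{2,2}(a_*)+O_p(n^{-2/7-1/9})$.*

*Proof.* Write $\widehat\theta_{2,r}(a)=\langle VY,WY\rangle$. Only finitely many terms are nonzero, and
$$
a\,\widehat\theta_{2,r}'(a)=\langle\dot VY,WY\rangle+\langle VY,\dot WY\rangle.
$$
For nonrandom $a_1<a_2$ of order $n^{-1/(r+5)}$, Lemma 1 therefore gives
$$
E\sup_{a_1\le a\le a_2}\big|\widehat\theta_{2,r}(a)-\widehat\theta_{2,r}(a_1)\big|
\le\int_{a_1}^{a_2}E|\widehat\theta_{2,r}'(a)|\,da\lesssim a_1^{3-r/2}\log(a_2/a_1).
$$
Choose $[a_1,a_2]$ to contain $\tilde a$ with probability as close to one as desired. For (i) and (ii), keep $a_2/a_1$ fixed and also apply Lemma 1 at $a_1$. For (iii), take the endpoints $a_*(1\pm Mn^{-1/9})$ with $M$ large. ∎

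It remains to study one nonrandom bandwidth. In the next two lemmas $a=a_*$, so $n^{-1}\asymp a^7$, and $W$ is given by (1) with $r=2$ and $d=3$.

Let $N$ be Poisson with mean $n$, independent of the $X_j$. Let $\tilde c_k$ be the bin counts of $X_1,\dots,X_N$, and put $\tilde Y_k=\tilde c_k/(nb)$. The variables $\zeta_k=\tilde c_k-np_k$ are independent and centered, and all their cumulants of order at least two equal $np_k$. Define
$$
m=WF_0,\qquad\psi=W^Tm,\qquad\xi_i=(W\tilde Y-m)_i=\frac1n\sum_kw_{ik}\zeta_k,
$$
$$
L=\frac2n\sum_{\rho_k\le2a}\psi_k\zeta_k,\qquad Q=b\sum_{\rho_i>3a}(\xi_i^2-E\xi_i^2).
$$
By (F1), $L$ and $Q$ involve disjoint sets of counts, so they are independent.

**Lemma 3.** $\widehat\theta_{2,2}(a_*)-\theta_{2,2}=-5\theta_{2,2}\mu_{PI}n^{-2/7}+L+Q+O_p(a^{11/4}+b^2)$.

*Proof.* Given $N$, the vector $W(\tilde Y-Y)$ is, up to sign, a sum of $|N-n|$ i.i.d. vectors. Each has mean $m/n$ and squared norm $O(n^{-2}a^{-5})$. Hence
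$$
E\|W(\tilde Y-Y)\|^2\lesssim n^{-1}+n^{-3/2}a^{-5}\lesssim a^{11/2}.
$$
Since $\|WY\|=O_p(1)$, the triangle inequality gives
$$
\widehat\theta_{2,2}(a)=\|m\|^2+2\langle m,\xi\rangle+\|\xi\|^2+O_p(a^{11/4}).
$$
By (8), $2\langle m,\xi\rangle-L$ is centered with variance $O(n^{-1})$. Also $E\xi_i^2\lesssim n^{-1}a^{-5}\asymp a^2$, so the terms with $\rho_i\le3a$ contribute $O_p(a^3)$ to $\|\xi\|^2-E\|\xi\|^2$. It remains to compute $\|m\|^2+E\|\xi\|^2$.

The trapezoidal rule with mesh $b/a$ has error $O(b^2/a^2)$ for a compactly supported Lipschitz function whose derivative has bounded variation. This applies to polynomial multiples of $K$ and $K^2$. Thus, for $\rho_i>a$, we have $w_{ik}=2a^{-3}\{K_2^*(t_{ik})+O(b^2/a^2)\}$, and
$$
b\sum_kw_{ik}(x_k-x_i)^4=2a^2\mu_4(K_2^*)+O(b^2),\qquad
b\sum_kw_{ik}^2=4a^{-5}\{R(K_2^*)+O(b^2/a^2)\}. \tag{9}
$$
By (F3), the second formula also holds for the columns with $\rho_k>2a$. The other columns have total probability $O(a)$, so
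$$
E\|\xi\|^2=\frac1n\sum_kp_k\,b\sum_iw_{ik}^2=\frac{4R(K_2^*)}{na^5}+O(a^3+b^2).
$$

Put $\Delta=m-F_2$. By (6), $\|\Delta\|^2\le\|\Delta\|_{7/4}\|\Delta\|_{7/3}\lesssim a^3$. The Taylor argument for (6), with $s=5$, gives
$$
\Delta_i=\frac{(F_4)_i}{24}\,b\sum_kw_{ik}(x_k-x_i)^4+\Delta_i',\qquad\|\Delta'\|_{7/2}\lesssim a^3 .
$$
Pair this with $F_2$, using $\|F_2\|_{7/5}\lesssim1$, $\langle|F_2|,|F_4|\rangle\lesssim1$, (5) and (9). The rows with $\rho_i\le a$ contribute $O(a^3)$. We obtain
$$
\|m\|^2=\theta_{2,2}+\frac{a^2}6\mu_4(K_2^*)\theta_{2,4}+O(a^3+b^2).
$$
By (3), the two bias terms add up to
$$
\frac{a^2}6\mu_4(K_2^*)\theta_{2,4}\,(1+\chi^{-1})=-5\theta_{2,2}\mu_{PI}n^{-2/7}.\qquad∎
$$

**Lemma 4.** *Put $\omega=25\theta_{2,2}^2$. Then $n^{2/7}L\to_DN(0,\omega v_0)$ and $n^{5/14}Q\to_DN(0,\omega v_2)$. If $\beta_0=0$, then $n^{5/14}L\to_DN(0,\omega v_1)$.*

*Proof.* *The boundary term.* Different endpoints contribute independently to $L$. By translation and reflection, it suffices to compute the variance for a left endpoint at $0$.

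For $x_i\le3a$ we have
$$
m_i=f''(0)+O(a),\qquad w_{ik}=2a^{-3}\{K^*_{2,x_i/a}(t_{ik})+o(1)\}.
$$
The sum over $i$ that defines $\psi_k$ thus reduces to a Riemann sum for (2). For $x_k\le2a$,
$$
\psi_k=2a^{-2}f''(0)\{\phi(x_k/a)+o(1)\}+O(a^{-1}),\qquad p_k=b\{f(0)+f'(0)x_k+O(a^2)\}.
$$
The variance $4n^{-1}\sum_{x_k\le2a}\psi_k^2p_k$ is therefore
$$
\frac{16}{na^3}\{f(0)f''(0)^2R(\phi)+o(1)\}.
$$
If $f(0)f''(0)=0$, it is
$$
\frac{16}{na^2}\{|f'(0)|f''(0)^2\mu_1(\phi^2)+o(1)\}.
$$
Indeed, if $f''(0)=0$ it is $O(n^{-1}a^{-1})$, and if $f(0)=0$ then $f'(0)\ge0$. These formulas give the stated variances.

Since $|\psi_k|/n\lesssim a^5$, the $j$th cumulant of $L$ is $O(a^{5(j-2)}\operatorname{Var}L)$. Under either normalization, all cumulants of order $j\ge3$ tend to zero. The limits are therefore normal.

*The interior term.* Put $H_{kl}=b\sum_{\rho_i>3a}w_{ik}w_{il}$. Then $Q$ is the centered version of $n^{-2}\sum_{k,l}H_{kl}\zeta_k\zeta_l$, so
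$$
\operatorname{Var}Q=\frac2{n^2}\sum_{k,l}H_{kl}^2p_kp_l+\frac1{n^3}\sum_kH_{kk}^2p_k .
$$
Here $H_{kl}=O(a^{-5})$, so the last term is $O(a^{11})$. Moreover, $H_{kl}=0$ for $|t_{kl}|>2$, and for $\rho_k>4a$,
$$
H_{kl}=4a^{-5}\{(K_2^**K_2^*)(t_{kl})+o(1)\}.
$$
Since $f$ is Lipschitz, for these $k$ we get
$$
\sum_lH_{kl}^2p_l=16a^{-9}\{R(K_2^**K_2^*)f(x_k)+o(1)\}.
$$
For the other $k$, this sum is $O(a^{-9})$. Summing against $p_k$ gives
$$
\operatorname{Var}Q\sim\frac{32R(f)R(K_2^**K_2^*)}{n^2a^9}=\omega v_2n^{-5/7}\asymp a^5 .
$$

For integers $s$, let $Q_s$ be the part of $Q$ with $2sa\le x_i<(2s+2)a$. It depends only on the counts with $(2s-1)a\le x_k<(2s+3)a$, so the $Q_s$ are 1-dependent. Let $\lambda_s$ be the expected total of these counts. Then $\lambda_s\lesssim na$ and $\sum_s\lambda_s=2n$.

For $i$ in block $s$, the cumulants of $na^3\xi_i$ of orders $2,\dots,6$ are $O(\lambda_s)$. Hence
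$$
E(na^3\xi_i)^6\lesssim\lambda_s+\lambda_s^3\lesssim(na)^2\lambda_s.
$$
Minkowski's inequality now gives
$$
\sum_sE|Q_s|^3\lesssim a^3(na^3)^{-6}(na)^2\,n\asymp a^8=o\{(\operatorname{Var}Q)^{3/2}\},
$$
and (N) applies. ∎

**Proof of Theorem 1.** By Lemma 2(i) and (ii), $\widehat\theta_{2,4}(\kappa_2)$ has the correct sign with probability tending to one, and $\widehat D/D(f)=1+O_p(n^{-1/9})$. Equation (4) can be written as
$$
\Big(\frac h{h_*}\Big)^5\,\widehat\theta_{2,2}\big(\widehat a(h)\big)=\theta_{2,2},\qquad
\frac{\widehat a(h)}{a_*}=\frac{\widehat D}{D(f)}\Big(\frac h{h_*}\Big)^{5/7}. \tag{10}
$$
The left side of the first equation is continuous in $h$. By Lemma 2(i), it tends in probability to $\theta_{2,2}/32$ at $h_*/2$ and to $32\theta_{2,2}$ at $2h_*$. This proves the existence statement.

Now let $\widehat h_2\asymp_pn^{-1/5}$ be a root, and put $\tilde a=\widehat a(\widehat h_2)\asymp_pn^{-1/7}$. Lemma 2(i) and (10) give $\widehat h_2/h_*=1+O_p(n^{-2/7})$, and hence $\tilde a/a_*=1+O_p(n^{-1/9})$. By Lemma 2(iii),
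$$
\frac{\widehat h_2}{h_*}-1=\Big\{\frac{\widehat\theta_{2,2}(\tilde a)}{\theta_{2,2}}\Big\}^{-1/5}-1
=-\frac{\widehat\theta_{2,2}(a_*)-\theta_{2,2}}{5\theta_{2,2}}+O_p(n^{-25/63}).
$$
Since $25/63>11/28$, Lemma 3 yields
$$
\frac{\widehat h_2}{h_*}-1=\mu_{PI}n^{-2/7}-\frac{L+Q}{5\theta_{2,2}}+O_p(n^{-11/28}+b^2).
$$
The remainder is $o_p(n^{-2/7})$, and it is $o_p(n^{-5/14})$ when $b=o(n^{-5/28})$. Both limits follow from Lemma 4 and the independence of $L$ and $Q$. Finally, $\phi\not\equiv0$, so $v_0>0$ exactly when $\beta_0>0$. ∎

## REFERENCES

CHEN, L. H. Y. and SHAO, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

CHENG, M.-Y. (1994). On boundary effects of smooth curve estimators. Mimeo Series #2319, Institute of Statistics, Univ. North Carolina.

CHENG, M.-Y. (1997a). A bandwidth selector for local linear density estimators. *Ann. Statist.* **25** 1001–1013.

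CHENG, M.-Y. (1997b). Boundary aware estimators of integrated density derivative products. *J. Roy. Statist. Soc. Ser. B* **59** 191–203.

JONES, M. C. (1993). Simple boundary correction for kernel density estimation. *Statist. Comput.* **3** 135–146.

JONES, M. C. and SHEATHER, S. J. (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.* **11** 511–514.

LEJEUNE, M. and SARDA, P. (1992). Smooth estimators of distribution and density functions. *Comput. Statist. Data Anal.* **14** 457–471.

NIRENBERG, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa (3)* **13** 115–162.

PARK, B. U. and MARRON, J. S. (1990). Comparison of data-driven bandwidth selectors. *J. Amer. Statist. Assoc.* **85** 66–72.

ROSENBLATT, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Ann. Statist.* **3** 1–14.

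RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

SHEATHER, S. J. and JONES, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *J. Roy. Statist. Soc. Ser. B* **53** 683–690.

SHERGIN, V. V. (1979). On the convergence rate in the central limit theorem for $m$-dependent random variables. *Theory Probab. Appl.* **24** 782–796.

TENREIRO, C. (2003). On the asymptotic normality of multistage integrated density derivatives kernel estimators. *Statist. Probab. Lett.* **64** 311–322.
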